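# Adaptivity in Time and Across Coordinates: Dual Averaging with the Best Weights in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a dual averaging method that weights each gradient as it arrives. Its convergence bound is within a constant factor of the bound for the best weight sequence and the best diagonal preconditioner, chosen together in hindsight. For the cube-root scaling of MADGRAD, the weights lose at most a factor $2/\sqrt3$ in any dimension $D$, and no deterministic online rule has a smaller dimension-free guarantee. For the square-root scaling of AdaGrad, the optimal factor is $\Theta(\sqrt{\log D})$. The method uses $O(D)$ memory and needs no gradient bound or horizon. It extends to stochastic gradients and to matrix preconditioners, and it yields versions of the Polyak and normalized subgradient methods whose guarantees hold in all diagonal metrics at once.

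## 1 Introduction

Gradients vary in size from one coordinate to another and from one step to the next. A first order method has a tool for each kind of variation. A diagonal preconditioner rescales the coordinates, and a sequence of weights decides how much each step counts.

Each tool is well understood alone. AdaGrad competes with the best diagonal preconditioner in hindsight, for given weights (Duchi et al., 2011; McMahan and Streeter, 2010). Weighting by inverse squared gradient norms is optimal, for a given preconditioner (Levy, 2017). Using both is harder. The right weight for a gradient depends on its norm in the best metric, and that metric depends on gradients which have not yet been seen.

Defazio and Jelassi (2021) meet this problem in designing MADGRAD. They compare several ways of combining weights with coordinate-wise scaling, and select weights proportional to $\sqrt k$ with a cube-root denominator. Their bound discounts large early gradients faster than AdaGrad's does. They also observe that steeper weights would discount faster still at the cost of larger constants, and that their step size has to be tuned to the gradient norms. This raises the question of what the weights should be, and whether a method can find them during a single run.

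We answer this question. One scalar equation per step produces weights that compete with every weight sequence and every diagonal preconditioner simultaneously, and the factor it loses is exactly optimal. The answer also gives a new reason for the cube root. In its geometry the weights can be learned at a cost below 16%, while in the geometry of the square root the cost must grow with the dimension.

## 2 Problem Setup

We minimize a convex function $f:\mathbb R^D\to\mathbb R$ with a minimizer $x_*$, starting from $x_0$. Subgradients $g_1,g_2,\dots$ are exact until Section 6.2. We take them to be nonzero, since a zero subgradient identifies a minimizer. Powers, products and quotients of vectors are coordinate-wise, with $0/0=0$.

The geometry is set by an exponent $q\in[2,\infty]$. Put
$$m=\frac q{q-1},\qquad r=\frac m2,\qquad \Phi(\nu)=\sum_{d=1}^D\nu_d^{\,r},\qquad \mathcal B_q=\{b\in(0,\infty)^D:\|b\|_{q/(q-2)}\le1\}.$$
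The set $\mathcal B_q$ consists of the diagonal metrics with $\sum_db_dx_d^2\le\|x\|_q^2$ for all $x$. Every diagonal metric has a multiple in $\mathcal B_q$. We write $\|g\|_{1/b}^2=\sum_dg_d^2/b_d$.

Suppose that $\|x_*-x_0\|_q\le R$. The standard bound for dual averaging (Nesterov, 2009), with weights $w_i\ge0$, preconditioner $b\in\mathcal B_q$ and the best step size, is
$$R\,\Big(\sum_iw_i^2\|g_i\|_{1/b}^2\Big)^{1/2}\Big/\sum_iw_i .$$
By Hölder's inequality, its infimum over $b$ is $R\,\mathcal E_k(w)$, where
$$\mathcal E_k(w)=\frac{\Phi\big(\sum_{i\le k}w_i^2g_i^2\big)^{1/m}}{\sum_{i\le k}w_i},\qquad \mathcal E_k(0)=\infty .$$
The best $b$ is proportional to $(\sum_iw_i^2g_i^2)^{1-r}$. Three cases are familiar.

| $q$ | Constraint on $b$ | Denominator | Method |
|---|---|---|---|
| $2$ | $\ell_\infty$ | scalar | subgradient method |
| $4$ | $\ell_2$ | cube root | MADGRAD |
| $\infty$ | $\ell_1$ | square root | AdaGrad |

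Our benchmark optimizes over the weights as well. Minimizing over $w$ first, by Cauchy–Schwarz,
$$\mathrm{OPT}_k=\inf_w\mathcal E_k(w)=\inf_{b\in\mathcal B_q}\Big(\sum_{i=1}^k\frac1{\|g_i\|_{1/b}^2}\Big)^{-1/2}.\tag{1}$$
In particular, $\mathrm{OPT}_k$ is at most the bound computed from any subset of the steps, with the preconditioner tuned to that subset.

An *online weighting rule* chooses each $\lambda_k\ge0$ as a deterministic function of $g_1,\dots,g_k$. It has *ratio* $c$ if $\mathcal E_k(\lambda)\le c\,\mathrm{OPT}_k$ for all $k$ and all gradient sequences.

## 3 Related Work

The closest results optimize over one of the two variables in (1). Duchi et al. (2011) and McMahan and Streeter (2010) adapt to $b$, and the latter also consider $\ell_q$ balls. Levy (2017) attains (1) up to a constant for $q=2$, where the preconditioner plays no role. Our weights reduce to his in that case.

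Defazio et al. (2023) derive learning rate schedules by optimizing weights against gradients recorded in an earlier run, and also consider coordinate-wise methods. Zhang et al. (2022) adapt a scalar step size to a noise level that changes over time. Lu et al. (2022) obtain preconditioned regret bounds on every interval of steps, with logarithmic overhead. We know of no earlier single-run guarantee against all weight sequences and all diagonal preconditioners.

We borrow several tools. Regret bounds of order $\Phi^{1/m}$ for given weights are known (Foster et al., 2017). The potential we use to prove one combines the $p$-norm algorithms (Gentile, 2003) with hyperbolic smoothing, which Jiang et al. (2026) use for matrices. Our lower bound uses nested sets of coordinates, as in online load balancing (Azar et al., 1995). That subject has a similar contrast between finite norms and the maximum norm (Awerbuch et al., 1995).

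## 4 Weighting beyond gradient norms

The usual weights are of two kinds, and each has a weakness.

- Predetermined sequences, such as $1$ or $\sqrt k$, allow a single large gradient to dominate the bound.
- Weights such as $\|g_k\|_2^{-2}$ or $\|g_k\|_1^{-1}$ ignore which coordinates a gradient occupies.

The second weakness remains even if all gradient norms are known in advance.

**Proposition 1.** *Let $D\ge2$ and $k=2(D-1)$. For any weights $w_1,\dots,w_k$ there is a sequence of standard basis vectors $g_1,\dots,g_k$ with*
$$\mathcal E_k(w)\ge\tfrac12(D-1)^{1/2-1/q}\,\mathrm{OPT}_k .$$

All basis vectors have the same $\ell_p$ norms, so this applies to every rule that sees only such norms. The most that a diagonal preconditioner can gain over a scalar one in (1) is $D^{1/2-1/q}$. Such rules can therefore lose as much as coordinate-wise scaling can ever gain.

## 5 Design

In this section $q<\infty$, so that $1/2<r\le1$.

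### 5.1 $\lambda$ sequences

Let $\nu_k=\sum_{i\le k}\lambda_i^2g_i^2$ and $\Lambda_k=\sum_{i\le k}\lambda_i$. The numerator of $\mathcal E_k$ is governed by $\Phi(\nu_k)$, and its denominator is $\Lambda_k$. We keep these two quantities equal. The *balanced weight* $\lambda_k$ is the positive solution of
$$\Phi(\nu_{k-1}+\lambda_k^2g_k^2)-\Phi(\nu_{k-1})=\lambda_k.\tag{2}$$
The left side divided by $\lambda_k$ increases from $0$ to $\infty$ (Lemma 8). Hence the solution is unique, and bisection finds it at a cost of $O(D)$ per evaluation.

For small increments, (2) reads $r\lambda_k\sum_dg_{kd}^2/\nu_{kd}^{1-r}\approx1$. So each weight is roughly an inverse squared norm, measured in the metric learned so far. This is a data-dependent form of the constant effective step size that Defazio and Jelassi seek.

### 5.2 The denominator

Balanced weights can jump by any amount. A denominator built from $\nu_k$ alone is then unsafe, and the usual remedy of adding a known gradient bound is unavailable. We add $s_k^2$ instead, where $s_k=\sum_{i\le k}\lambda_ig_i$:
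$$z_{k+1}=x_0-\frac{R}{\Phi(s_k^2+\nu_k)^{1/q}}\cdot\frac{s_k}{(s_k^2+\nu_k)^{1-r}}.\tag{3}$$
For $q=4$ the coordinate-wise factor is $s_k/\sqrt[3]{s_k^2+\nu_k}$. The iterates stay in the $\ell_q$ ball of radius $R$ around $x_0$ without projection.

## 6 Convergence Theory

> **Algorithm 1: Balanced dual averaging**
>
> **Require:** initial point $x_0$, radius $R$, exponent $q<\infty$.
>
> Set $s_0=\nu_0=0$, $\Lambda_0=0$ and $z_1=x_0$. For $k=1,2,\dots$:
> 1. Take $g_k\in\partial f(z_k)$.
> 2. Solve (2) for $\lambda_k>0$.
> 3. Set $s_k=s_{k-1}+\lambda_kg_k$, $\ \nu_k=\nu_{k-1}+\lambda_k^2g_k^2$ and $\Lambda_k=\Lambda_{k-1}+\lambda_k$.
> 4. Set $x_k=(1-c_k)x_{k-1}+c_kz_k$, where $c_k=\lambda_k/\Lambda_k$.
> 5. Compute $z_{k+1}$ from (3).

Our main result determines the cost of choosing the weights online. All proofs are in the appendix. Define
$$\rho_q=\frac q{2\sqrt{q-1}}=\frac r{\sqrt{2r-1}},\qquad\text{so that}\quad\rho_2=1,\quad\rho_4=\frac2{\sqrt3}.$$

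**Theorem 2.**

*(a) For $2\le q<\infty$, the balanced weights have ratio $\rho_q$ in every dimension. For each $c<\rho_q$ there is a dimension in which no online rule has ratio $c$.*

*(b) For $q=\infty$, the balanced weights computed with exponent $2+2\ln D$ have ratio $\sqrt{e(1+\ln D)}$. No online rule has ratio below $\frac12\sqrt{\log_2D}$.*

*The lower bounds hold even for rules that are told the horizon and the final value of $\mathrm{OPT}$.*

**Theorem 3.** *Let $q<\infty$ and $R_*=\|x_*-x_0\|_q$. If $R\ge R_*$, then at every step of Algorithm 1,*
$$f(x_k)-f(x_*)\le5\rho_qR\,\mathrm{OPT}_k .$$
*Given only a number $0<R_0\le R_*$, the restarted version in Appendix A.3 has error at most*
$$32\rho_q\sqrt{3+\log_2(R_*/R_0)}\;R_*\,\mathrm{OPT}_k$$
*after $k$ subgradients in total.*

For the cube root, the first bound is at most $6R\,\mathrm{OPT}_k$. No Lipschitz assumption is made. If only $\|x_*-x_0\|_\infty\le R$ is known, one can use exponent $2+2\ln D$ and radius $\sqrt e\,R$. The error is then at most $5\sqrt{e(1+\ln D)}\,R$ times the benchmark for $q=\infty$.

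From now on $q<\infty$ unless stated otherwise.

### 6.1 Adaptivity

Changing the right side of (2) gives two more methods. The first corresponds to the step size of Polyak (1969), and needs no radius or step size.

**Theorem 4.** *Let $f_1,f_2,\dots$ be nonnegative convex functions on $\mathbb R^D$ that vanish at $x_*$, and let $g_k\in\partial f_k(z_k)$. Replace the right side of (2) by $\lambda_kf_k(z_k)$, skip steps with $f_k(z_k)=0$, and replace (3) by*
$$z_{k+1}=x_0-\frac{s_k}{6(s_k^2+\nu_k)^{1-r}}.\tag{4}$$
*Then, for all $b\in\mathcal B_q$ simultaneously,*
$$\sum_{k:\,f_k(z_k)>0}\frac{f_k(z_k)^2}{\|g_k\|_{1/b}^2}\le36\rho_q^2\|x_*-x_0\|_q^2 .$$

One may take $f_k=f-f(x_*)$, or the sample losses of an interpolating model in any order. Polyak's method satisfies an inequality of this form in the metric in which it is run. Here one sequence of iterates satisfies it for all of $\mathcal B_q$.

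The second method corresponds to the normalized subgradient method (Nesterov, 2004). Its guarantee does not refer to the observed gradients, and can be compared with that of any deterministic algorithm.

The task is to find a point of a convex set $\mathcal K$, such as a sublevel set of $f$. A query $z\notin\mathcal K$ *fails*, and returns some $g\ne0$ with $\langle g,z-y\rangle\ge0$ for all $y\in\mathcal K$. Assume that $\mathcal K$ contains an ellipsoid $\{u+\sigma y:\|y\|_2\le1\}$, with $\|u-x_0\|_q\le R$ and unknown semi-axes $\sigma\in(0,\infty)^D$. Put
$$T=R^2\|\sigma^{-2}\|_{q/(q-2)}=\max_{\|v\|_q\le R}\sum_d\frac{v_d^2}{\sigma_d^2}.$$

**Theorem 5.** *With the right side of (2) replaced by $1$, Algorithm 1 finds a point of $\mathcal K$ after at most $25\rho_q^2T$ failed queries.*

*Conversely, suppose the maximum defining $T$ is attained at a vector with $|v_d|\le\sigma_d$ for all $d$. Then every deterministic algorithm fails at least $(T-1)/2$ times on some such $\mathcal K$, even if it knows $\sigma$ and has unlimited memory.*

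The condition says that no coordinate contributes more than $1$ to $T$, which is a high-dimensional regime. There, not knowing the axes costs only a constant factor. For comparison, $\ell_q$ mirror descent also runs without $\sigma$. The ellipsoid contains an $\ell_q$ ball of radius $R/\sqrt T$, so the standard guarantee for that method has order $T^{q/2}$ (Nemirovski and Yudin, 1983). This is $T^2$ when $q=4$.

### 6.2 Stochastic gradients

Suppose now that the oracle returns $\nabla f(x,\xi)$, with mean in $\partial f(x)$. A weight computed from the gradient it multiplies would introduce bias. We therefore compute the weights by applying (2) to a second sequence $h_k$, with its own accumulator $\bar\nu_k=\sum_{i\le k}\lambda_i^2h_i^2$. Steps 3 to 5 are unchanged. We write $\mathrm{OPT}_k(h)$ for (1) evaluated on a sequence $h$.

**Theorem 6.** *Let $\|x_*-x_0\|_q\le R$.*

*(a) Suppose $\mathbb E[g_k^2\mid\text{past}]\le G_k^2$ coordinate-wise, where the vector $G_k\ne0$ is nonrandom and is revealed only at the start of step $k$. Take $h_k=G_k$, and draw the single gradient $g_k$ at $x_k$ rather than $z_k$. Then*
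$$\mathbb E[f(x_k)-f(x_*)]\le5\rho_qR\,\mathrm{OPT}_k(G).$$

*(b) Suppose instead that the vector $G(x)=(\mathbb E\,\nabla f(x,\xi)^2)^{1/2}$ is finite, nonzero and unknown. Assume that for some $K\ge1$,*
$$\mathbb E\exp\frac{\nabla_df(x,\xi)^2}{K^2G_d(x)^2}\le2\quad\text{whenever }G_d(x)>0.$$
*Fix $\delta\in(0,1)$. At $z_k$ draw two independent batches of size $n_k=\lceil C_0K^4\ln(2Dk/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. Let $h_k$ be the coordinate-wise root mean square of the first batch, and $g_k$ the mean of the second. With probability at least $1-\delta$, for all $k$,*
$$f(x_k)-f(x_*)\le17\rho_qR\,\mathrm{OPT}_k\big(G(z_1),\dots,G(z_k)\big).$$

Part (a) is the time-varying model of Defazio and Jelassi, with a separate bound for each coordinate. Like MADGRAD, it uses double averaging (Nesterov and Shikhman, 2015; Cutkosky, 2019), so the guarantee is for the last point queried.

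In part (b), Gaussian noise with any state-dependent covariance satisfies the assumption with $K=3$. The bound uses single-sample moments, and so takes no credit for the variance reduction of the logarithmic batch.

### 6.3 Matrix preconditioners

Let the parameters and gradients be $D\times D'$ matrices, and read $\|\cdot\|_q$ as the Schatten norm. Replace $g^2$ by $gg^\top$ and $s^2$ by $ss^\top$, and put $\Phi(\nu)=\operatorname{tr}\nu^r$. The set $\mathcal B_q$ now contains all positive definite matrices $b$ with $\|b\|_{q/(q-2)}\le1$, and $\|g\|_{1/b}^2=\operatorname{tr}(g^\top b^{-1}g)$. These are the preconditioners of one-sided Shampoo (Gupta et al., 2018; Xie et al., 2025).

Equation (1) still holds, by Hölder's inequality for Schatten norms. The last factor in (3) becomes $(s_ks_k^\top+\nu_k)^{r-1}s_k$, with the power taken on the range.

**Theorem 7.** *For $2<q<\infty$, equation (2) has a positive solution at every step. Any choice of solutions has ratio*
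$$\tilde\rho_q=\frac{r\,\Gamma(r-\frac12)}{\sqrt\pi\,\Gamma(r)}\le\frac q{\sqrt\pi}.$$
*If $\|x_*-x_0\|_q\le R$, Algorithm 1 satisfies*
$$f(x_k)-f(x_*)\le\Big(1+\frac4{m(m-1)}\Big)\tilde\rho_qR\,\mathrm{OPT}_k .$$
*For the spectral norm ($q=\infty$) and $D\ge2$, the weights computed with exponent $2+2\ln D$ have ratio $2+2\ln D$.*

For the cube root, $\tilde\rho_4<1.55$ and the error is at most $16R\,\mathrm{OPT}_k$, whatever the size of the matrix.

### 6.4 Comparison to MADGRAD

Consider the coordinate-wise bound in Section 6.1 of Defazio and Jelassi (2021), for exact gradients. Let $w_i\propto\sqrt i$ be their weights, and put $A=\sum_d(\sum_iw_ig_{id}^2)^{2/3}$. The worst case of their bound over $\|x_*-x_0\|_4\le R$ is at least
$$\frac{w_kA+R^2A^{1/2}}{\sum_iw_i}\ge\frac{2Rw_k^{1/2}A^{3/4}}{\sum_iw_i}\ge2R\,\mathcal E_k(w).$$
So on a given gradient sequence, the bound of Theorem 3 is never larger by more than a constant factor, however MADGRAD is tuned. By Proposition 1 it can be smaller by a factor of order $D^{1/4}$, even when all gradients have unit norm.

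Without that restriction the gap is unbounded. Enlarging one gradient sends $\mathcal E_k(w)$ to infinity, but removes at most one term from the sum in (1).

## 7 Discussion

### 7.1 Solving for the weights

Low accuracy in (2) is enough. If its left side lies in $[\lambda_k,\theta\lambda_k]$ at every step, the proofs of Theorem 2(a) and of the first bound in Theorem 3 go through with one extra factor $\theta$.

### 7.2 Scope

As with AdaGrad, the benchmark (1) is evaluated on the gradients that the method observes. A run with other weights would observe other gradients. The lower bounds in Theorem 2 concern weighting rules, and only Theorem 5 gives a lower bound for general algorithms. We have not shown that the matrix constant is optimal. All results assume convexity, and we make no claim about performance on deep networks.

## 8 Conclusion

The weights and the preconditioner of dual averaging can be learned together, in one run and with linear memory. The optimal cost of learning the weights is $q/(2\sqrt{q-1})$ in $\ell_q$ geometry. It is $2/\sqrt3$ for MADGRAD's cube root, and becomes $\Theta(\sqrt{\log D})$ at AdaGrad's square root.

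## Appendix A. Theory

We use the identities
$$\frac1m+\frac1q=1,\qquad 2r-1=\frac1{q-1},\qquad\frac{(2r-1)q}2=r .$$
The lemmas concern arbitrary vectors $\ell_1,\ell_2,\dots$, and are applied with $\ell_i=\lambda_ig_i$. Write $s_k=\sum_{i\le k}\ell_i$, $\ \nu_k=\sum_{i\le k}\ell_i^2$, and
$$\Phi_k=\Phi(\nu_k),\quad\Delta_k=\Phi_k-\Phi_{k-1},\quad U_k=\Phi(s_k^2+\nu_k),\quad F_k=\Phi_k^{1/m},\quad N_k=U_k^{1/m}.$$
Note that $U_k\ge\Phi_k$, $\ \|s_k\|_m\le N_k$ and $\|\ell_k\|_m\le F_k$.

### A.1 Lemmas

**Lemma 8.** *For $\nu\ge0$ and $g\ne0$, the function $\lambda\mapsto[\Phi(\nu+\lambda^2g^2)-\Phi(\nu)]/\lambda$ is a continuous increasing bijection of $(0,\infty)$.*

*Proof.* It is the average over $t\in(0,\lambda)$ of
$$\frac d{dt}\Phi(\nu+t^2g^2)=2r\,t^{2r-1}\sum_{d:\,g_d\ne0}g_d^2\Big(\frac{\nu_d}{t^2}+g_d^2\Big)^{r-1}.$$
Since $1/2<r\le1$, this expression increases strictly from $0$ to $\infty$. ∎

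The next inequality is the source of all our comparisons with hindsight.

**Lemma 9.** *For nonzero $\ell_1,\dots,\ell_k$ and every $b\in\mathcal B_q$,*
$$\sum_{i=1}^k\frac{\Delta_i^2}{\|\ell_i\|_{1/b}^2}\le\rho_q^2\,\Phi_k^{2/q}.$$

*Proof.* The interval $[\nu_{i-1,d},\nu_{id}]$ has length $\ell_{id}^2$. Cauchy–Schwarz on this interval gives
$$\nu_{id}^r-\nu_{i-1,d}^r=r\int_{\nu_{i-1,d}}^{\nu_{id}}t^{r-1}\,dt\le\rho_q|\ell_{id}|\big(\nu_{id}^{2r-1}-\nu_{i-1,d}^{2r-1}\big)^{1/2}.$$
Sum over $d$ and apply Cauchy–Schwarz again:
$$\Delta_i^2\le\rho_q^2\,\|\ell_i\|_{1/b}^2\sum_db_d\big(\nu_{id}^{2r-1}-\nu_{i-1,d}^{2r-1}\big).$$
After division by $\|\ell_i\|_{1/b}^2$, the right side telescopes. By Hölder's inequality,
$$\sum_db_d\nu_{kd}^{2r-1}\le\|\nu_k^{2r-1}\|_{q/2}=\Phi_k^{2/q}.\qquad∎$$

The proof needs $t^{2r-2}$ to be integrable at zero. This fails exactly at the square root, $r=1/2$.

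### A.2 Potential function

Put $y_k=s_k/(s_k^2+\nu_k)^{1-r}$. Since $|y_{kd}|\le(s_{kd}^2+\nu_{kd})^{r-1/2}$, we have $\|y_k\|_q\le U_k^{1/q}$. In particular, (3) gives $\|z_k-x_0\|_q\le R$.

**Lemma 10.** *With $\kappa=2+m$,*
$$U_k\le U_{k-1}+m\langle y_{k-1},\ell_k\rangle+\kappa\Delta_k.\tag{5}$$

*Proof.* Fix a coordinate, and let $s,\nu,\ell$ be the entries of $s_{k-1},\nu_{k-1},\ell_k$. Put $W=s^2+\nu$ and $A=W+\ell^2$. If $W=0$, the claim is $2^r|\ell|^m\le\kappa|\ell|^m$, which holds.

Otherwise put $\eta=A^r-W^r$. The new value of $s^2+\nu$ is $A+\ell^2+2s\ell$. By concavity,
$$(A+\ell^2+2s\ell)^r\le A^r+rA^{r-1}\ell^2+ms\ell A^{r-1}\le W^r+2\eta+ms\ell A^{r-1}.$$
Let $\theta=W/A\le1$. Since $|s\ell|\le\sqrt{WA}$ and $r\ge1/2$,
$$|s\ell|\,(W^{r-1}-A^{r-1})\le A^r(\theta^{r-1/2}-\theta^{1/2})\le A^r(1-\theta^r)=\eta .$$
So this coordinate contributes at most $W^r+ms\ell W^{r-1}+(2+m)\eta$ to $U_k$. Finally, $W\ge\nu$ and concavity give $\eta\le(\nu+\ell^2)^r-\nu^r$. Sum over the coordinates. ∎

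**Lemma 11.** *Suppose (5) holds at every step with some $\kappa\ge1$. Then the iterates (3) satisfy, for every $u$,*
$$\sum_{i\le k}\langle\ell_i,z_i-u\rangle\le R\big((\kappa+1)F_k-N_k\big)+\|u-x_0\|_qN_k .$$
*In particular, by Lemma 10, the left side is at most $5RF_k$ when $\|u-x_0\|_q\le R$.*

*Proof.* Steps with $\ell_i=0$ change nothing, so consider a step with $\ell_i\ne0$. Let $\zeta=\langle\ell_i,x_0-z_i\rangle/R$. Then $|\zeta|\le\|\ell_i\|_m\le F_i$ and $\langle y_{i-1},\ell_i\rangle=U_{i-1}^{1/q}\zeta$.

Put $V=U_{i-1}+\Delta_i>0$. Bounding $t^{1/m}$ by its tangent at $V$ and using (5),
$$N_i\le V^{1/m}+\Big(\frac{U_{i-1}}V\Big)^{1/q}\zeta+(\kappa-1)\frac{\Delta_i}{mV^{1/q}}.$$
Concavity and $U_{i-1}\ge\Phi_{i-1}$ give
$$\frac{\Delta_i}{mV^{1/q}}\le V^{1/m}-N_{i-1}\le F_i-F_{i-1}.$$
Since $m\le q$, we also have
$$1\ge\Big(\frac{U_{i-1}}V\Big)^{1/q}\ge\Big(\frac{\Phi_{i-1}}{\Phi_i}\Big)^{1/q}\ge\frac{F_{i-1}}{F_i}.$$
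Hence the term containing $\zeta$ is at most $\zeta+F_i-F_{i-1}$. Altogether,
$$N_i\le N_{i-1}+\zeta+(\kappa+1)(F_i-F_{i-1}).$$
Summing gives $\sum_i\langle\ell_i,z_i-x_0\rangle\le R((\kappa+1)F_k-N_k)$. Now add $\langle s_k,x_0-u\rangle\le\|u-x_0\|_qN_k$. ∎

### A.3 Convergence rate

**Upper bounds in Theorem 2.** For balanced weights, $\Delta_i=\lambda_i$ and $\Phi_k=\Lambda_k$. Therefore $\mathcal E_k(\lambda)=\Lambda_k^{-1/q}$. Lemma 9 becomes
$$\sum_{i\le k}\|g_i\|_{1/b}^{-2}\le\rho_q^2\Lambda_k^{2/q}\qquad\text{for all }b\in\mathcal B_q.\tag{6}$$
By (1), this says that $\mathcal E_k(\lambda)\le\rho_q\mathrm{OPT}_k$.

For part (b), let $q=2+2\ln D$ and mark the geometry by a superscript. Comparing the $\ell_1$ and $\ell_m$ norms gives $\mathcal E^{(q)}_k\le\mathcal E^{(\infty)}_k\le D^{1/q}\mathcal E^{(q)}_k$ for all weights. It remains to note that $D^{1/q}\le\sqrt e$ and $\rho_q^2\le q/2=1+\ln D$. ∎

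**Proof of Theorem 3.** The point $x_k$ is the $\lambda$-weighted average of $z_1,\dots,z_k$. By convexity and Lemma 11,
$$f(x_k)-f(x_*)\le\frac1{\Lambda_k}\sum_{i\le k}\langle\ell_i,z_i-x_*\rangle\le5R\,\mathcal E_k(\lambda)\le5\rho_qR\,\mathrm{OPT}_k.$$

For unknown $R_*$ we use nonnegativity of the regret to certify a lower bound on the distance, an idea from Carmon and Hinder (2022) and Defazio and Mishchenko (2023). Start with $R=R_0$. Whenever a step ends with $N>10F$, double $R$ and start Algorithm 1 afresh from $x_0$. Report the latest average of the run with the largest total weight $\Lambda_{\max}$.

Within each run, Lemma 11 gives
$$0\le\sum_i\langle\ell_i,z_i-x_*\rangle\le R(5F-N)+R_*N.\tag{7}$$
If $N>10F$, this forces $R<2R_*$. So every radius used is below $4R_*$, and the number of runs is $J\le3+\log_2(R_*/R_0)$.

The quantity $N$ is the $\ell_m(\ell_2)$ norm of the pairs $(s_d,\sqrt{\nu_d})$. One step therefore increases it by at most $\sqrt2\|\ell_i\|_m\le\sqrt2F_i$. Hence $N\le12F$ throughout a run, including its last step.

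By (7), the reported point has error at most $32R_*\Lambda_{\max}^{-1/q}$. Summing (6) over the runs gives $\Lambda_{\max}^{-1/q}\le\rho_q\sqrt J\,\mathrm{OPT}_k$. ∎

**Proof of Theorem 4.** If $f_i(z_i)>0$ then $g_i\ne0$, so $\lambda_i$ exists by Lemma 8. Convexity gives $\Delta_i=\lambda_if_i(z_i)\le\langle\ell_i,z_i-x_*\rangle$. Let $R_*=\|x_*-x_0\|_q$. By (4) and Lemma 10,
$$\Phi_k\le-\frac16\sum_{i\le k}\langle y_{i-1},\ell_i\rangle+R_*\|s_k\|_m\le\frac{(2+m)\Phi_k-U_k}{6m}+R_*U_k^{1/m}.$$
Young's inequality gives $6R_*U_k^{1/m}\le U_k/m+(6R_*)^q/q$. Also $(2+m)/(6m)\le1/2$. Thus
$$\Phi_k\le\frac{\Phi_k}2+\frac{(6R_*)^q}{6q},$$
and so $\Phi_k^{1/q}\le6R_*$ for every $k$. Apply Lemma 9. ∎

**Upper bound in Theorem 5.** Suppose the first $k$ queries fail. Let $b=R^2\sigma^{-2}/T\in\mathcal B_q$. Since $g_i$ separates $z_i$ from the ellipsoid,
$$\langle g_i,z_i-u\rangle\ge\|\sigma g_i\|_2=RT^{-1/2}\|g_i\|_{1/b}.$$
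Here $\Delta_i=1$ and $\Phi_k=k$. Lemma 11 therefore gives $\sum_i\|\ell_i\|_{1/b}\le5\sqrt T\,k^{1-1/q}$.

Lemma 9 gives $\sum_i\|\ell_i\|_{1/b}^{-2}\le\rho_q^2k^{2/q}$. By Jensen's inequality, this implies $\sum_i\|\ell_i\|_{1/b}\ge k^{3/2-1/q}/\rho_q$. Comparing the two estimates yields $\sqrt k\le5\rho_q\sqrt T$. ∎

### A.4 Time varying case

**Proof of Theorem 6(a).** The weights are nonrandom, and $x_i$ is determined before $g_i$ is drawn. Let $\bar g_i\in\partial f(x_i)$ be the conditional mean of $g_i$, and put $\varepsilon_i=f(x_i)-f(x_*)$. By convexity and step 4,
$$\Lambda_i\varepsilon_i-\Lambda_{i-1}\varepsilon_{i-1}\le\big\langle\bar g_i,\ \lambda_i(x_i-x_*)+\Lambda_{i-1}(x_i-x_{i-1})\big\rangle=\lambda_i\langle\bar g_i,z_i-x_*\rangle .$$
Sum over $i$ and take expectations. Lemma 11 and Jensen's inequality give
$$\Lambda_k\,\mathbb E\varepsilon_k\le5R\,\mathbb E\,\Phi(\nu_k)^{1/m}\le5R\,\Phi(\bar\nu_k)^{1/m}.$$
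Apply Theorem 2(a) to the sequence $G$. ∎

**Proof of Theorem 6(b).** Let $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Y^2/t^2}\le2\}$, which is a norm. We use two standard facts (Vershynin, 2018, Chapter 2), with absolute constants $c,C>0$.

- For all real $t$, $\ \mathbb Ee^{t(Y-\mathbb EY)}\le\exp(Ct^2\|Y\|_{\psi_2}^2)$.
- If $\mathbb EY^2=1$ and $\|Y\|_{\psi_2}\le K$, the mean of $n$ independent copies of $Y^2$ lies in $[\frac12,\frac32]$ with probability at least $1-2e^{-cn/K^4}$.

Write $G_i=G(z_i)$, and halt the method if some $h_i$ is zero. By the second fact and a union bound, the following event has probability at least $1-\delta/2$: at every step and coordinate, both batches have mean square in $[\frac12G_{id}^2,\frac32G_{id}^2]$. On this event the method never halts, and $g_i^2\le3h_i^2$. Since $\Phi(\bar\nu_k)=\Lambda_k$, Lemma 11 and Theorem 2(a) give
$$\sum_{i\le k}\lambda_i\langle g_i,z_i-x_*\rangle\le5\sqrt3\,R\Lambda_k^{1/m},\qquad\Lambda_k^{-1/q}\le\sqrt{3/2}\,\rho_q\,\mathrm{OPT}_k(G).\tag{8}$$

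It remains to control the noise. Let $\mathcal F_i$ contain everything drawn before the second batch of step $i$. Put $\bar g_i=\mathbb E[g_i\mid\mathcal F_i]\in\partial f(z_i)$ and
$$X_i=\lambda_i\langle\bar g_i-g_i,z_i-x_*\rangle\,\mathbf 1\{G_{id}^2\le2h_{id}^2\text{ for all }d\}.$$
For a single sample, the triangle and Hölder inequalities give $\|\langle\nabla f(z_i,\xi),z_i-x_*\rangle\|_{\psi_2}\le2KR\|G_i\|_m$. By the first fact,
$$\mathbb E[e^{tX_i}\mid\mathcal F_i]\le\exp\big(8Ct^2K^2R^2\lambda_i^2\|h_i\|_m^2/n_i\big).$$

Let $\tau_1=1$, and let $\tau_{j+1}$ be the first $i$ with $\Lambda_i>2\Lambda_{\tau_j}$. Epoch $j$ consists of the steps $\tau_j\le i<\tau_{j+1}$. Whether step $i$ belongs to it is determined by $\mathcal F_i$, and $n_i\ge n_j$ within it. The reverse Minkowski inequality for the exponent $r\le1$ gives
$$\sum_{i\le k}\lambda_i^2\|h_i\|_m^2\le\Phi(\bar\nu_k)^{2/m}=\Lambda_k^{2/m}.$$
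So the sum of $\lambda_i^2\|h_i\|_m^2$ over epoch $j$ is at most $(2\Lambda_{\tau_j})^{2/m}$.

On $\{\tau_j<\infty\}$, condition on $\mathcal F_{\tau_j}$ and apply the maximal inequality to the exponential supermartingale of this epoch. After optimizing $t$, the probability that some partial sum of the $X_i$ within the epoch exceeds $R(2\Lambda_{\tau_j})^{1/m}$ is at most
$$\exp\big(-n_j/(32CK^2)\big)\le\delta/(4j^2).$$
Thus, with probability at least $1-\delta/2$, for all $k$,
$$\sum_{i\le k}X_i\le\frac{R(2\Lambda_k)^{1/m}}{1-2^{-1/m}}\le5R\Lambda_k^{1/m}.$$
On the first event all the indicators equal one. Adding (8) and using convexity, we get $f(x_k)-f(x_*)\le(5\sqrt3+5)R\Lambda_k^{-1/q}$. Finally, $(5\sqrt3+5)\sqrt{3/2}<17$. ∎

## Appendix B. Lower bounds

**Proof of Proposition 1.** Let $n=D-1$. Assign $e_2,\dots,e_D$ to the $n$ steps of largest weight, and $e_1$ to the other $n$ steps. The heavy steps carry at least half of the total weight, so Hölder's inequality gives $\mathcal E_k(w)\ge\frac12n^{-1/q}$. Uniform weights on the other steps give $\mathrm{OPT}_k\le n^{-1/2}$. ∎

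**Lower bounds in Theorem 2.** Fix a list of $D$ lifetimes in $\{1,\dots,M\}$ that includes $M$. Assign them to the coordinates by a uniformly random permutation, and let $n_d$ be the lifetime of coordinate $d$. In round $j=1,\dots,M$, present the gradients $e_d$ for $d\in A_j=\{d:n_d\ge j\}$, in increasing order of $d$. The horizon and the final value of $\mathrm{OPT}$ do not depend on the permutation.

Let $\lambda_{jd}$ be the weight that an online rule gives to $e_d$ in round $j$. It is a function of $A_1,\dots,A_j$. Let $n$ be a uniform element of the list. Given $A_1,\dots,A_j$, each $n_d$ with $d\in A_j$ has the law of $n$ conditioned on $n\ge j$.

Choose functions $\omega_j$ with $\mathbb E[\omega_j(n)\mid n\ge j]=1$, and put
$$\Omega(n)=\Big(\sum_{j\le n}\omega_j(n)^2\Big)^{1/2},\qquad\Omega_*=\big\|(\Omega(n_d))_d\big\|_q .$$
The number $\Omega_*$ is nonrandom. Conditioning, Cauchy–Schwarz and Hölder's inequality give
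$$\mathbb E\sum_d\sum_{j\le n_d}\lambda_{jd}=\mathbb E\sum_d\sum_{j\le n_d}\lambda_{jd}\,\omega_j(n_d)\le\Omega_*\,\mathbb E\,\Phi(\nu)^{1/m},$$
where $\nu_d=\sum_{j\le n_d}\lambda_{jd}^2$. Hence for at least one permutation,
$$\mathcal E(\lambda)\ge1/\Omega_*.\tag{9}$$

*The case $q=\infty$.* Let $M=\lfloor\log_2D\rfloor+1$. Use only $2^{M-1}$ coordinates, with $|A_j|=2^{M-j}$. Take $\omega_j(n)=2\cdot\mathbf 1\{n=j\}$ for $j<M$, and $\omega_M=1$. Then $\Omega_*\le2$. One coordinate appears $M$ times, so $\mathrm{OPT}\le M^{-1/2}$. By (9), the ratio is at least $\sqrt M/2$.

*The case $q<\infty$.* Let $\beta=q/2$. In hindsight, give weight $n_d^{\beta-1}$ to each appearance of $e_d$. Both the total weight and $\Phi$ then equal $\sum_dn_d^\beta$, so $\mathrm{OPT}\le(\sum_dn_d^\beta)^{-1/q}$. By (9), the ratio of the rule is at least
$$\big(\mathbb E\,n^\beta\big/\mathbb E\,\Omega(n)^q\big)^{1/q}.\tag{10}$$
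Choose
$$\omega_j(n)=\frac{n^{1-\beta}}{\mathbb E[n^{1-\beta}\mid n\ge j]}.$$
With this choice, (10) is continuous in the law of $n$, among laws with full support on $\{1,\dots,M\}$. Every rational law arises from a finite list. It therefore suffices to find laws of full support for which (10) approaches $\rho_q$.

Let $n=\min(\lfloor X\rfloor,M)$, where $\Pr(X\ge t)=t^{-\beta}$ for $t\ge1$. For $j\le M$, the events $n\ge j$ and $X\ge j$ coincide. Since $n\le X$ and $\beta\ge1$,
$$\mathbb E[n^{1-\beta}\mid n\ge j]\ge\mathbb E[X^{1-\beta}\mid X\ge j]=\frac\beta{2\beta-1}\,j^{1-\beta}=r\,j^{1-\beta}.$$
Using $\rho_q^2=r^2(q-1)$, we obtain
$$\Omega(n)^2\le\frac1{r^2}\sum_{j\le n}\Big(\frac jn\Big)^{q-2}\le\frac1{r^2}\Big(\frac n{q-1}+1\Big)=\frac{n+q-1}{\rho_q^2}.$$
By Minkowski's inequality in $L^\beta$, the quantity (10) is at least
$$\rho_q\Big(1+\frac{q-1}{(\mathbb E\,n^\beta)^{1/\beta}}\Big)^{-1/2}.$$
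Since $\mathbb EX^\beta=\infty$, this tends to $\rho_q$ as $M\to\infty$. ∎

**Lower bound in Theorem 5.** We use a resisting oracle in the style of Nemirovski and Yudin (1983). Take $x_0=0$. The numbers $v_d^2/\sigma_d^2$ are at most $1$ and sum to $T$. Greedy grouping gives $J\ge(T-1)/2$ disjoint sets of coordinates $I_j$, whose sums $t_j$ lie in $(1,2]$.

Let $a_j$ equal $v/\sigma^2$ on $I_j$ and zero elsewhere. Then $\langle a_j,v\rangle=t_j$ and $\|\sigma a_j\|_2=\sqrt{t_j}$. At the $j$-th query $z_j$, for $j\le J$, choose a sign $\epsilon_j$ with $\epsilon_j\langle a_j,z_j\rangle\le0$ and return $-\epsilon_ja_j$.

Let $u$ equal $\epsilon_jv$ on each $I_j$ and zero elsewhere, so that $\|u\|_q\le R$. Let $\mathcal K$ be the ellipsoid with center $u$ and semi-axes $\sigma$. Every $y\in\mathcal K$ satisfies $\epsilon_j\langle a_j,y\rangle\ge t_j-\sqrt{t_j}>0$. So all $J$ queries fail, and all the answers are valid for $\mathcal K$. ∎

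## Appendix C. Matrix formulation

We prove Theorem 7, keeping the notation of Appendix A. Here $p=1-r\in(0,\frac12)$. We use the following standard facts (Bhatia, 1997).

- The function $A\mapsto\operatorname{tr}A^r$ is monotone, concave and subadditive on positive semidefinite matrices.
- For positive definite $A$, we have $A^{-p}=\frac{\sin\pi p}\pi\int_0^\infty\tau^{-p}(A+\tau I)^{-1}d\tau$. In particular, $A\mapsto A^{-p}$ reverses the semidefinite order.

**Existence of the weights.** By the first fact, the left side of (2) lies between $\lambda^{2r}\Phi(gg^\top)-\Phi(\nu)$ and $\lambda^{2r}\Phi(gg^\top)$. Divided by $\lambda$, it therefore tends to $0$ at zero and to $\infty$ at infinity. A positive solution exists by continuity.

**The matrix form of Lemma 9.** Fix $\epsilon>0$. For $t\in[i-1,i]$, put $\ell(t)=\ell_i$ and
$$V(t)=\epsilon I+\nu_{i-1}+(t-i+1)\ell_i\ell_i^\top .$$
By Cauchy–Schwarz,
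$$\operatorname{tr}V(i)^r-\operatorname{tr}V(i-1)^r=r\int_{i-1}^i\operatorname{tr}(\ell_i^\top V^{-p}\ell_i)\,dt\le r\|\ell_i\|_{1/b}\Big(\int_{i-1}^i\|b^{1/2}V^{-p}\ell_i\|_F^2\,dt\Big)^{1/2}.$$
Put $Q=\int_0^kV^{-p}\ell\ell^\top V^{-p}dt$. For $b\in\mathcal B_q$ it follows that
$$\sum_{i\le k}\frac{(\operatorname{tr}V(i)^r-\operatorname{tr}V(i-1)^r)^2}{\|\ell_i\|_{1/b}^2}\le r^2\operatorname{tr}(bQ)\le r^2\|Q\|_{q/2}.\tag{11}$$

The integral defining $Q$ does not telescope, because the matrices need not commute. We compare its eigenvalues with those of $V(k)$ instead. Let $v$ be the $j$-th largest eigenvalue of $V(k)$. Let $u$ be a unit vector in the span of the eigenvectors with eigenvalue at most $v$, a space of dimension at least $D-j+1$. Resolvents do telescope:
$$\int_0^k\|\ell^\top(V+\tau I)^{-1}u\|_2^2\,dt=\frac1{\epsilon+\tau}-u^\top(V(k)+\tau I)^{-1}u\le\frac v{\tau(v+\tau)}.$$
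The integral formula for $V^{-p}$ and Minkowski's integral inequality give
$$(u^\top Qu)^{1/2}\le\frac{\sin\pi p}\pi\int_0^\infty\tau^{-p}\sqrt{\frac v{\tau(v+\tau)}}\,d\tau=\frac{\sin\pi p}\pi\cdot\frac{\Gamma(p)\Gamma(\frac12-p)}{\sqrt\pi}\,v^{1/2-p}=\frac{\tilde\rho_q}r\,v^{r-1/2}.$$
The last step uses the reflection formula for $\Gamma$.

By the Courant–Fischer theorem, the $j$-th largest eigenvalue of $Q$ is at most $(\tilde\rho_q/r)^2v^{2r-1}$. Hence $r^2\|Q\|_{q/2}\le\tilde\rho_q^2(\operatorname{tr}V(k)^r)^{2/q}$. Letting $\epsilon\to0$ in (11) proves Lemma 9 with $\tilde\rho_q$ in place of $\rho_q$. The ratio then follows as in (6).

Since $\Gamma(r-\frac12)=2(q-1)\Gamma(r+\frac12)\le2(q-1)$ and $\Gamma(r)\ge1$, we have $\tilde\rho_q\le q/\sqrt\pi$. The norm comparison used for Theorem 2(b) then gives the ratio $\sqrt{e/\pi}\,q\le q$ for the spectral norm, with $q=2+2\ln D$.

**The matrix form of Lemma 10.** Write $s,\nu,\ell$ for $s_{k-1},\nu_{k-1},\ell_k$. For $t\in[0,1]$ put
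$$W_t=\epsilon I+(s+t\ell)(s+t\ell)^\top+\nu+t^2\ell\ell^\top,\qquad\varphi(t)=\operatorname{tr}W_t^r,\qquad A=\epsilon I+\nu+\ell\ell^\top .$$
Then $W_t''=4\ell\ell^\top$ and $W_t\succeq t^2A$. By the two facts above, for $t>0$,
$$\varphi''(t)\le4r\operatorname{tr}(W_t^{-p}\ell\ell^\top)\le4t^{-2p}\,r\operatorname{tr}(A^{-p}\ell\ell^\top)\le4t^{-2p}\big(\operatorname{tr}A^r-\operatorname{tr}(\epsilon I+\nu)^r\big).$$
We also have $\varphi'(0)=m\langle W_0^{-p}s,\ell\rangle$ and $\int_0^1(1-t)t^{-2p}dt=1/(m(m-1))$.

Apply Taylor's formula and let $\epsilon\to0$. The range of $s$ lies in that of $ss^\top+\nu$, so $W_0^{-p}s$ tends to $y_{k-1}=(ss^\top+\nu)^{r-1}s$. This proves (5) with $\kappa=4/(m(m-1))$.

**Convergence.** We have $y_ky_k^\top\preceq(s_ks_k^\top+\nu_k)^{2r-1}$, and so $\|y_k\|_q\le U_k^{1/q}$. Monotonicity of $\operatorname{tr}A^r$ gives $U_k\ge\Phi_k$, $\ \|s_k\|_m\le N_k$ and $\|\ell_k\|_m\le F_k$. The proof of Lemma 11 uses only these facts, (5) and Hölder's inequality, so it applies unchanged. As in Theorem 3,
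$$f(x_k)-f(x_*)\le(\kappa+1)R\,\mathcal E_k(\lambda)\le(\kappa+1)\tilde\rho_qR\,\mathrm{OPT}_k.\qquad∎$$
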